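# The Rewiring Cost of Consensus in Decentralized Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized SGD on a fixed ring of $L$ learners needs order $L^2$ averaging steps to reach consensus. Reshuffling the ring in every iteration is much faster, but it replaces nearly every link. In this paper we ask how fast consensus can be when only $r$ links may be replaced per iteration. We show that the optimal time, over all schedules, has order $\min\{L^2,(L/r)^{2/3}\}$. On a $d$-dimensional torus it has order $\min\{L^{2/d},(L/r)^{2/3}\}$, so the exponent $2/3$ does not depend on the dimension. The lower bound comes from an entropy argument, and it is matched by alternating between two layouts. We also analyze a strategy that reverses random segments of the ring. Its mean-square decay rate is asymptotically $\kappa(r/L)^{2/3}$, where $\kappa\approx0.890$ is an Airy constant, and its mean-square mixing time is within a factor 2.2 of the best possible. With one reversal per iteration, SGD attains linear speedup after $O(L^{11/3})$ iterations, compared with the recent $O(L^5)$ bound for a fixed ring.

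## I. Introduction

In asynchronous decentralized parallel SGD (ADPSGD) [2], each learner averages its model with those of a few neighbors. Cui et al. [1] compare two ways of doing this on a ring. Fixed mixing (FM) keeps the ring and has a spectral gap of order $L^{-2}$. Random mixing (RM) permutes the learners in every iteration, and its expected distance to consensus after $k$ iterations is at most $\sqrt{L-1}\,3^{-k/2}$. The extra cost of RM lies in connecting new neighbors, which they find tolerable on their hardware. FM opens no links, while RM opens about $L$ per iteration. This raises the question of how much rewiring fast consensus needs.

Work on fast time-varying topologies usually limits the number of peers per iteration and lets all links change [3], [4]. The same holds for recent results on randomly permuted mixing matrices [5]. Work on slowly varying networks treats the changes as a disturbance and asks whether acceleration survives them [6], [7]. In probability, rewiring is known to speed up walks on configuration models [8], and suitable permutations are known to speed up Markov chains [9]. These results do not optimize over schedules with a given number of link changes.

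The closest dynamics come from physics. Random segment inversion combined with diffusion appears in Kerstein's linear-eddy model [10], and cutting and shuffling with diffusion is studied in [11], [12]. Lester et al. [13] recently described it as a coarsening process, drawing on one-dimensional reactions with particle input, where a cube-root length scale and Airy functions are known [14]. We have not compared our constant with [13], and we claim no priority for that scale or for the appearance of Airy functions in a random model.

In this paper, we determine the optimal order of the consensus time for every budget and every dimension. To our knowledge, the lower bound over all schedules and the resulting trade-off are new. We then give an exact analysis of random reversals on the finite ring and derive a guarantee for training. The paper is theoretical and reports no experiments.

Section II sets up the problem and states the trade-off. Section III treats three ways of spending the budget, and Section IV turns to SGD. Sections V and VI give a discussion and a summary. The proofs are in the appendices.

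## II. Mixing under a Rewiring Budget

### A. Mathematical Formulation

Let $n\ge5$ and $L=n^d$. A *layout* places the $L$ learners on the sites of the torus $\mathbb Z_n^d$, one per site. A *link* is a pair of learners on adjacent sites. Let $\mathbf T$ be the matrix that averages a site with its $2d$ neighbors, with equal weights. For $d=1$ this is the FM matrix of [1].

A *schedule* is a sequence of $k$ layouts, given by permutation matrices $\mathbf P_1,\dots,\mathbf P_k$. We write
$$\mathbf T_t=\mathbf P_t^{\mathsf T}\mathbf T\mathbf P_t,\qquad \mathbf\Pi_k=\mathbf T_1\cdots\mathbf T_k,\qquad \mathbf J=\mathbf 1\mathbf 1^{\mathsf T}/L .$$
Passing from one layout to the next breaks some links and opens equally many. The *cost* $N$ of the schedule is the total number broken. The schedule has *budget* $r\in(0,L]$ if $N\le rk$.

The consensus time $k_r(\varepsilon)$ is the least $k$ for which some schedule with budget $r$ satisfies $\|\mathbf\Pi_k-\mathbf J\|_2\le\varepsilon$. The relevant length scale is
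$$\ell=\min\{n,(L/r)^{1/3}\}.$$
Positive constants $c,C$ depend only on $d$ and may change from line to line. Logarithms are natural.

### B. The Optimal Consensus Time

**Theorem 1.** *For all $0<r\le L$ and $0<\varepsilon\le1/2$,*
$$c\,\ell^2\min\Big\{\log\frac1\varepsilon,\ \log\frac{2n}{\ell}\Big\}\ \le\ k_r(\varepsilon)\ \le\ C\,\ell^2\log\frac1\varepsilon .$$

The two bounds have the same order whenever $\varepsilon$ is at least a fixed power of $\ell/2n$. On a ring with constant $r$, for example, $k_r(\varepsilon)=\Theta(L^{2/3}\log(1/\varepsilon))$ down to any inverse polynomial accuracy.

Intuitively, a block of side $b$ takes $b^2$ iterations to average itself. Rearranging all such blocks costs about $L/b$ links. The budget pays for this once every $b^2$ iterations when $b^3\approx L/r$. The lower bound shows that nothing does better, including schedules that mix several scales or concentrate their changes in a small region.

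On the ring the lower bound has explicit constants. Put
$$\kappa^*=(3\pi^2/4)^{1/3}\approx1.949 .$$

**Theorem 2.** *For $d=1$, every schedule with budget $r$ satisfies*
$$\|\mathbf\Pi_k-\mathbf J\|_2^2\ge\frac34e^{-\kappa^*k/\ell^2}-\frac{3\ell}{L},\qquad \|\mathbf\Pi_k-\mathbf J\|_F^2\ge\frac{L}{4\ell}e^{-\kappa^*k/\ell^2}-1 .$$
*For random schedules with $\mathbb EN\le rk$, the same bounds hold in expectation.*

Appendix A proves Theorem 2 and the lower bound of Theorem 1.

## III. Realization

### A. Partial Shuffling

The obvious way to economize on RM is to shuffle only a few learners. Suppose the sites of the ring are permuted between iterations by independent permutations with a conjugation-invariant law, moving $m\le L/2$ learners on average. The mean permutation matrix acts on mean-zero vectors as the scalar $1-m/(L-1)$. Jensen's inequality therefore gives
$$\mathbb E\|\mathbf\Pi_k-\mathbf J\|_2\ge\Big(\frac13+\frac23\cos\frac{2\pi}L\Big)^k\Big(1-\frac m{L-1}\Big)^{k-1}.$$
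With one random transposition per iteration, consensus takes $\Omega(L)$ iterations. This is polynomially worse than the optimum.

### B. Two-Layout Mixing

Cut the torus into cubes of side about $\ell$, and list the cubes along a path. Choose two orderings of the corresponding blocks of learners such that the two paths together form an expander. Switch between the two layouts every $\Theta(\ell^2)$ iterations. Appendix B shows that this deterministic schedule attains the upper bound of Theorem 1.

### C. Random Reversal Mixing

On a ring there is a simpler strategy. In one *move*, choose two links independently and uniformly. If they differ, break both and reverse one of the two arcs between them. This is the 2-opt move of [15], and it replaces at most two links.

Put $\nu=r/2$. Between consecutive iterations, perform $\lfloor\nu\rfloor$ moves, and one more with probability $\nu-\lfloor\nu\rfloor$. All choices are independent, and $\mathbb EN\le rk$. Let $a_1'\approx-1.0188$ be the largest zero of the derivative of the Airy function, and put
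$$\kappa=(2/3)^{1/3}|a_1'|\approx0.890 .$$

**Theorem 3.** *For random reversal mixing there is a number $\Lambda=\Lambda(L,r)$, the top eigenvalue of an explicit matrix, with the following properties.*

*(a) For all $0\le j\le k$,*
$$\Lambda^k\le\mathbb E\|\mathbf\Pi_k-\mathbf J\|_2^2\le\mathbb E\|\mathbf\Pi_k-\mathbf J\|_F^2\le\frac{12L}{\sqrt{j+1}}\Lambda^{k-j}.$$

*(b) $\Lambda\le e^{-c/\ell^2}$ for all $L$ and $r$.*

*(c) If $r/L\to0$ and $rL^2\to\infty$, then $-\log\Lambda=(\kappa+o(1))(r/L)^{2/3}$.*

The proof is in Appendix C. In the regime of (c), take $j=\lceil\ell^2\rceil$. Random reversals then reach $\mathbb E\|\mathbf\Pi_k-\mathbf J\|_F^2\le1$ within $(1/\kappa+o(1))\,\ell^2\log(L/\ell)$ iterations. By Theorem 2, every schedule needs at least $(\ell^2/\kappa^*)\log(L/8\ell)$ iterations to do so. The limiting ratio is $\kappa^*/\kappa<2.2$.

## IV. Convergence of Training

Consider the update of [1] without additional staleness,
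$$\mathbf W_{k+1}=\mathbf W_k\mathbf T_{k+1}-\alpha\,g(\mathbf W_k,\boldsymbol\xi_k),$$
where the columns of $\mathbf W_k$ are the local models. All learners start at $w_0$ and share a loss $F$ with $\mu$-Lipschitz gradient. Put $\Delta=F(w_0)-\inf F<\infty$. Given the past and the whole schedule, the learners' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. Let $\bar w_k$ be the average model.

**Theorem 4.** *Under random reversal mixing, if $0<\alpha\le c/(\mu L\ell)$, then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar w_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{2\mu\alpha\sigma^2}{L}.$$
*In particular, if $K\ge CL^3\ell^2$, the choice $\alpha=\mu^{-1}\sqrt{L/K}$ gives the bound $2(\mu\Delta+\sigma^2)/\sqrt{LK}$.*

The proof is in Appendix D. The number of iterations needed before this linear-speedup rate applies is called the transient time. For a fixed ring, Takezawa et al. [16] recently lowered it from $O(L^7)$ to $O(L^5)$. Theorem 4 gives $O(\min\{L^5,L^{11/3}r^{-2/3}\})$.

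## V. Discussion

The table compares strategies on the ring. Consensus time refers to error $1/2$, in expectation for random strategies.

| Strategy | New links per iteration | Consensus time | Transient time |
|---|---|---|---|
| FM | $0$ | $\Theta(L^2)$ | $O(L^5)$ [16] |
| One random transposition | $\le4$ | $\Omega(L)$ | – |
| One random reversal | $\le2$ | $O(L^{2/3}\log L)$ | $O(L^{11/3})$ |
| Two layouts | $\le2$ on average | $\Theta(L^{2/3})$, optimal | – |
| Random reversals, $r=L$ | $\le L$ on average | $O(\log L)$ | $O(L^3)$ |

With a constant budget, the ring reaches consensus as fast as a fixed three-dimensional torus, up to a constant factor. In dimensions $d\ge3$, a constant budget does not improve the order at all.

Our cost model charges for a link every time it is opened. This suits learners that can hold only $2d$ connections at once, as in a circuit-switched network. The lower bounds concern averaging with equal weights and do not cover momentum or the relaying of messages. Three questions remain open: the best constant on the ring, the consensus time at accuracies beyond the range where Theorem 1 is tight, and whether the transient time in Theorem 4 is optimal.

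## VI. Summary

We studied the range between fixed and random mixing, measured by the number $r$ of links replaced per iteration. The optimal consensus time has order $(L/r)^{2/3}$ in every dimension, until it reaches that of the fixed layout. Two alternating layouts attain it. On the ring, random reversals come within an explicit constant factor of the optimal mean-square mixing time and improve the transient-time bound for SGD.

## Appendix A. The Lower Bound for Arbitrary Schedules

We follow a random walker through the schedule and bound the entropy of a blurred version of its position.

Let $X_0$ be a uniform site. An averaging step adds to the current position $X$ an independent vector $\zeta$, uniform on $\{0,\pm e_1,\dots,\pm e_d\}$. A change of layout applies a permutation $\phi$ of the sites. The position $X$ is uniform at all times. After $k$ averaging steps, the transition matrix is $\mathbf\Pi_k$ up to permutations of rows and columns, which do not affect our norms.

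Fix $a>0$. On the continuous torus $(\mathbb R/n\mathbb Z)^d$, set
$$Y=X+U+a\Gamma,\qquad \Psi=h(Y\mid X_0).$$
Here $U$ is uniform on $[-\frac12,\frac12]^d$ and $\Gamma$ is a standard Gaussian vector, independent of each other and of the walk. We write $h$ for differential entropy and $H$ for Shannon entropy. Since $X+U$ is uniform, $Y$ is uniform and independent of $\Gamma$.

Wrapping onto the torus does not increase entropy, and Gaussians maximize entropy for a given covariance. Hence initially $\Psi\le\frac d2\log\big(2\pi e(a^2+\frac1{12})\big)$.

**Averaging steps.** We use the data-processing argument of [17]. One step increases $\Psi$ by
$$I(\zeta;Y+\zeta\mid X_0)\le I(\zeta;\zeta+a\Gamma)\le\frac d2\log\Big(1+\frac{\mathbb E|\zeta|^2}{da^2}\Big)\le\frac d{(2d+1)a^2}.$$

**Changes of layout.** A *symmetry* of the torus is a signed permutation of the coordinates followed by a lattice translation. Give each site $v$ a label that determines a symmetry taking $v$ to $\phi(v)$. Let $Z$ be the label of $X$, let $g_Z$ be its symmetry, and put $Y'=g_Z(Y)$.

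The law of $U+a\Gamma$ is invariant under signed permutations. So $Y'$ has, jointly with $X_0$, the law of the blurred position after the change. Symmetries preserve volume, and therefore
$$\begin{aligned}h(Y'\mid X_0)&\le h(Y'\mid Z,X_0)+H(Z\mid X_0)\\&=h(Y\mid Z,X_0)+H(Z\mid X_0)\\&=h(Y\mid X_0)+H(Z\mid Y,X_0).\end{aligned}$$
Thus $\Psi$ increases by at most $H(Z\mid Y)$.

**Lemma 1.** *If $\phi$ breaks $m$ links, the labels can be chosen so that $H(Z\mid Y)\le\beta_d\,am/L$. Here $\beta_d$ depends only on $d$, and $\beta_1=\pi/\sqrt3$.*

*Proof for $d=1$.* The broken links cut the ring into arcs. On each arc $\phi$ agrees with a symmetry, so we label each site by its arc.

Let $\mathcal C\subset\mathbb R$ be the periodic set of midpoints of broken links. Given $Y=y\in[0,L)$, the label is determined by the indicators $1\{y-a\Gamma\le z\}$ for $z\in\mathcal C$. Let $H_2$ be the binary entropy function and $\Phi$ the standard normal distribution function. Subadditivity of entropy gives
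$$H(Z\mid Y)\le\frac1L\int_0^L\sum_{z\in\mathcal C}H_2\Big(\Phi\Big(\frac{z-y}a\Big)\Big)dy=\frac{am}L\int_{\mathbb R}H_2(\Phi(u))\,du .$$
Integration by parts turns the last integral into $\mathbb E\big[\Gamma\log\frac{\Phi(\Gamma)}{1-\Phi(\Gamma)}\big]$. The logarithm is a standard logistic variable, with variance $\pi^2/3$. Cauchy–Schwarz bounds the expectation by $\pi/\sqrt3$.

*Proof for $d\ge2$.* Call $v$ *good* if $\phi$ preserves every link inside $v+\{-1,0,1\}^d$. At most $Cm$ sites are not good.

Since $n\ge5$, distinct neighbors $v+e$ and $v+e'$ have a common neighbor other than $v$ exactly when $e\perp e'$. That neighbor is then unique and equals $v+e+e'$. At a good site, $\phi$ therefore maps the neighbors of $v$ bijectively to those of $\phi(v)$, taking perpendicular pairs to perpendicular pairs. By counting, it takes opposite pairs to opposite pairs. So there is a symmetry $g_v$ that agrees with $\phi$ at $v$, at each $v+e$, and at each $v+e+e'$ with $e\perp e'$.

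If $v$ and $w=v+e$ are both good, then $g_v$ and $g_w$ agree at $w$, at $w-e$, and at $w+e'$ for all $e'\perp e$. Hence $g_v=g_w$. Label each good site by $g_v$, and each other site by the translation taking $v$ to $\phi(v)$. At most $Cm$ links then join sites with different labels.

For each label, let $A\subset\mathbb R^d$ be the periodic union of the unit cubes centered at its sites. The perimeters per period satisfy $\sum_A\operatorname{Per}(A)\le Cm$. With $u_A(y)=\mathbb P(y-a\Gamma\in A)$,
$$H(Z\mid Y)=\frac1L\sum_A\int_{[0,n)^d}-u_A\log u_A\,dy .$$

Let $Q_j=y+[-ja,ja]^d$, and let $\Gamma'$ be an independent copy of $\Gamma$. Split the event $\{y-a\Gamma\in A,\ y-a\Gamma'\notin A\}$ according to the first $Q_j$ that contains both points. This gives
$$u_A(1-u_A)\le a^{-2d}\sum_{j\ge1}e^{-(j-1)^2/2}\,|Q_j\cap A|\,|Q_j\setminus A| .$$
The relative isoperimetric inequality [18] states that, for every cube $Q$,
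$$\min\{|Q\cap A|,|Q\setminus A|\}^{1-1/d}\le C\operatorname{Per}(A;Q).$$
Also $-u\log u\le C(u(1-u))^{1-1/d}$ on $[0,1]$, and $x\mapsto x^{1-1/d}$ is subadditive. Together these give
$$-u_A\log u_A\le Ca^{1-d}\sum_{j\ge1}e^{-(j-1)^2/4}j^{d-1}\operatorname{Per}(A;Q_j).$$
The integral of $\operatorname{Per}(A;Q_j)$ over $y\in[0,n)^d$ is $(2ja)^d\operatorname{Per}(A)$. Summing over $j$ and $A$ proves the lemma. ∎

Adding up all steps, the final entropy satisfies
$$\Psi\le\frac d2\log\Big(2\pi e\Big(a^2+\frac1{12}\Big)\Big)+\frac{dk}{(2d+1)a^2}+\frac{\beta_d\,aN}{L}.\tag{1}$$

**From entropy to norms.** Let $q$ be the density of $U+a\Gamma$ on the torus. Given $X_0=i$, the final $Y$ has density $f_i(y)=\sum_j(\mathbf\Pi_k)_{ij}\,q(y-j)$. Jensen's inequality gives $e^{-\Psi}\le L^{-1}\sum_i\int f_i^2$.

Each $f_i$ is a step function convolved with a Gaussian, so $\int f_i^2\le\sum_j(\mathbf\Pi_k)_{ij}^2$. Hence
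$$\|\mathbf\Pi_k-\mathbf J\|_F^2\ge Le^{-\Psi}-1.\tag{2}$$

Next, $\sum_jq(y-j)=1$. So the vector $(f_i(y)-1/L)_i$ is the image of $(q(y-j)-1/L)_j$ under $\mathbf\Pi_k-\mathbf J$. It follows that
$$e^{-\Psi}\le\frac1L+\|\mathbf\Pi_k-\mathbf J\|_2^2\int\Big(q-\frac1L\Big)^2.\tag{3}$$
By Parseval's identity,
$$\int\Big(q-\frac1L\Big)^2\le\frac1L\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-4\pi^2a^2|z|^2/n^2}\le\frac1L\Big[\Big(1+\frac n{2\sqrt\pi a}\Big)^d-1\Big].$$
This bound equals $1/(2\sqrt\pi a)$ when $d=1$. In general it is at most $Ca^{-d}$ for $a\le n$.

**Proof of Theorem 2.** We have $N/L\le k/\ell^3$. Take $a=\ell/\sqrt{\kappa^*}$. The last two terms of (1) then sum to at most $\kappa^*k/\ell^2$. Since $\ell\ge1$, we have $a^2+\frac1{12}\le\frac76a^2$. Inequalities (2) and (3) give the theorem, because
$$\sqrt{12/(7e)}>\tfrac34,\qquad 2\sqrt\pi\,a<3\ell,\qquad \sqrt{7\pi e/3}\;a<4\ell .$$
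For random schedules, note that (1) is affine in $N$ and apply Jensen's inequality. ∎

**Proof of the lower bound in Theorem 1.** With $a=\ell$, inequalities (1) and (3) give
$$\|\mathbf\Pi_k-\mathbf J\|_2^2+C(\ell/n)^d\ge ce^{-Ck/\ell^2}.\tag{4}$$
Suppose a schedule of length $k$ and budget $r$ has error at most $\varepsilon$. Concatenate $j$ copies, renaming the learners so that each copy begins with the last layout of the previous one. The result has budget $r$ and error at most $\varepsilon^j$. By (4),
$$Cjk/\ell^2\ge\min\{2j\log(1/\varepsilon),\ d\log(n/\ell)\}-C'.$$
Fix constants $j$ and $C_0\ge2$ with $j\log2\ge C'$ and $\log C_0\ge2C'$. If $n/\ell\ge C_0$, the right side is at least half the minimum, which proves the claim.

If $n/\ell<C_0\le n$, enlarge the budget until $\ell=n/C_0$. This gives $k\ge cn^2$, which suffices. If $n<C_0$, the trivial bound $k\ge1$ suffices. ∎

## Appendix B. The Consensus Time of Two-Layout Mixing

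Let $b=\lceil\ell\rceil$. If $b>n/2$, a fixed layout suffices, since its spectral gap is at least $c/n^2$. Otherwise $r=L/\ell^3$. Pack $m=\lfloor n/b\rfloor^d$ cubes of side $b$ into a corner of the torus. List them so that consecutive cubes share a face.

We need two Hamiltonian paths on $\{1,\dots,m\}$ such that, for all real $y_1,\dots,y_m$,
$$\min_t\sum_i(y_i-t)^2\le C\sum_{\{i,i'\}\text{ in either path}}(y_i-y_{i'})^2.\tag{5}$$
For bounded $m$, any two paths will do. For large $m$ we use Friedman's theorem [19]: with probability tending to one, the union of two independent uniform Hamiltonian cycles has second adjacency eigenvalue at most $2\sqrt3+0.1<4$. Delete one edge from each cycle. Every nontrivial cut loses at most two edges and keeps at least one, so the edge expansion falls by a factor of at most three. Cheeger's inequality gives (5).

Form $m$ blocks of $b^d$ learners, each with a fixed internal arrangement. The two layouts place the blocks in the cubes in the order of the two paths. Leftover learners never move. A switch breaks at most $2db^{d-1}m\le2dL/b$ links. We switch every $\tau=2db^2$ iterations, so the cost per iteration is at most $L/b^3\le r$.

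Let $\mathbf S_1,\mathbf S_2$ be the two mixing matrices. Let $\mathcal E_1,\mathcal E_2$ denote the sums of squared differences over the links of the two layouts. For a mean-zero unit vector $x$, put
$$y=\mathbf S_1^\tau x,\qquad z=\mathbf S_2^\tau y,\qquad \delta=1-\|z\|^2 .$$
Every eigenvalue $\lambda$ of $\mathbf T$ is at least $(1-2d)/(1+2d)$, and $\tau$ is even. Therefore
$$\tau(1-\lambda)\lambda^{2\tau}\le C(1-\lambda^{2\tau}),\qquad(1-\lambda^\tau)^2\le1-\lambda^{2\tau}.$$
The spectral theorem then gives
$$b^2\mathcal E_1(y)\le C\delta,\qquad b^2\mathcal E_2(z)\le C\delta,\qquad\|y-z\|^2\le\delta.\tag{6}$$

We use the discrete Poincaré inequality in the following form. If a box has sides at most $2b$ and contains a cube of side $b$, the sum over the box of squared deviations from the cube's mean is at most $Cb^2$ times the sum of squared differences over the box's links.

Let $y_i$ and $z_i$ be the means over block $i$. Apply the inequality to unions of consecutive cubes, and use (6). This gives
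$$b^d\sum_{\text{path }1}(y_i-y_{i'})^2+b^d\sum_{\text{path }2}(z_i-z_{i'})^2+b^d\sum_i(y_i-z_i)^2\le C\delta .$$
The third sum lets us replace $z$ by $y$ in the second. By (5), $b^d\sum_i(y_i-t)^2\le C\delta$ for some $t$.

Now enlarge the cubes to boxes with sides less than $2b$ that tile the torus. The Poincaré inequality in these boxes gives $\|y-t\mathbf 1\|^2\le C\delta$. Since $y$ has mean zero,
$$1-\delta\le\|y\|^2\le\|y-t\mathbf1\|^2\le C\delta .$$
Thus $\delta\ge c$, and every $2\tau$ iterations contract the error by a fixed factor. This proves the upper bound in Theorem 1. ∎

## Appendix C. The Decay Rate of Random Reversal Mixing

Write $|s|$ for the distance from $s$ to $0$ in $\mathbb Z_L$, and put $p=r/L$. Let $\mathcal V$ be the space of even, mean-zero functions on $\mathbb Z_L$. Let $\mathcal E(f)=\sum_s(f(s+1)-f(s))^2$. We will use the identity
$$\langle f,(\mathbf I-\mathbf T^2)f\rangle=\tfrac29\mathcal E(f)+\tfrac19\sum_s(f(s+2)-f(s))^2.\tag{7}$$

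**A closed equation.** For a mean-zero vector $x$ listed in ring order, define the autocorrelation $R(s)=\sum_ix_ix_{i+s}$. Then $R\in\mathcal V$ and $|R(s)|\le R(0)=\|x\|^2$. An averaging step sends $R$ to $\mathbf T^2R$.

Consider two learners at sites $0$ and $s$. A move changes their distance only if it breaks one link in each of the two arcs between them. Say these links follow the sites $i\in[0,s-1]$ and $s+j$, with $j\in[0,L-s-1]$. Each such pair has probability $2/L^2$, and the new offset is $i+j+1$, up to sign. Exactly $\min(|s|,|s'|)$ pairs give $i+j+1=s'$.

The offset therefore moves, up to sign, by the symmetric kernel $\mathbf I-\mathbf G$, where
$$\mathbf G(s,s')=\frac2{L^2}\Big[|s|(L-|s|)\,1_{s=s'}-\min(|s|,|s'|)\Big].$$
Testing $R$ against even functions shows that a move sends $R$ to $(\mathbf I-\mathbf G)R$ in expectation. The moves between two iterations thus act by
$$\mathbf B=(\mathbf I-\mathbf G)^{\lfloor\nu\rfloor}\big(\mathbf I-(\nu-\lfloor\nu\rfloor)\mathbf G\big).$$
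Define $\Lambda$ as the largest eigenvalue of $\mathbf{TBT}$ on $\mathcal V$.

Write $\min(|s|,|s'|)=\sum_{j\ge1}1_{|s|\ge j}1_{|s'|\ge j}$. This gives
$$\nu\langle f,\mathbf Gf\rangle=\frac pL\sum_{1\le j\le L/2}\Big[(L-2j+1)\sum_{|s|\ge j}f(s)^2-\Big(\sum_{|s|\ge j}f(s)\Big)^2\Big].\tag{8}$$
Each bracket is nonnegative by Cauchy–Schwarz. Dropping the negative squares gives $\mathbf G\preceq\frac12\mathbf I$ and
$$\nu\langle f,\mathbf Gf\rangle\le p\sum_s|s|f(s)^2.\tag{9}$$
Since $\mathbf B$ is a function of $\mathbf G$, it follows that $\mathbf B\succ0$ and $\mathbf I-\nu\mathbf G\preceq\mathbf B\preceq(\mathbf I+\nu\mathbf G)^{-1}$.

Let $f\in\mathcal V$ be a unit vector. Having mean zero, it satisfies $(\sum_{|s|\ge j}f)^2=(\sum_{|s|<j}f)^2\le2j-1$. Keeping only the terms $j\le D$ in (8), for an integer $D\le L/2$, gives
$$\nu\langle f,\mathbf Gf\rangle\ge p\sum_s\min(|s|,D)f(s)^2-\frac{2pD^2}L.\tag{10}$$

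**Proof of (a).** Let $\omega=1_{\{0\}}-1/L$. This is the autocorrelation of every row of $\mathbf I-\mathbf J$. Moreover $\mathbf B\omega=\omega$, and $\langle\omega,R\rangle=R(0)$ for $R\in\mathcal V$. Hence
$$V_k:=\mathbb E\|\mathbf\Pi_k-\mathbf J\|_F^2=L\big\langle\omega,(\mathbf B^{1/2}\mathbf T^2\mathbf B^{1/2})^k\omega\big\rangle .$$
The matrix in parentheses is positive semidefinite, with top eigenvalue $\Lambda$ on $\mathcal V$. So $V_k\le\Lambda^{k-j}V_j$.

We bound $V_j$ by Nash's method [20]. Let $x$ be a row of $\mathbf\Pi_t-\mathbf J$, listed in the order of the next ring, and put $u_t=\|x\|_2^2$. Then $\|x\|_1\le2$. The positive and negative parts of $x$ each vanish somewhere, so telescoping their squares gives $\|x\|_\infty^2\le2\|x\|_2\mathcal E(x)^{1/2}$. Together with $u_t\le\|x\|_1\|x\|_\infty$, this yields $u_t^3\le64\,\mathcal E(x)$.

By (7), $u_{t+1}\le u_t-u_t^3/288$. Thus $u_{t+1}^{-2}\ge u_t^{-2}+1/144$, and $V_j\le12L/\sqrt{j+1}$.

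For the lower bound, put $M_k=\mathbb E\|\mathbf\Pi_k-\mathbf J\|_2^2$. The strategy is invariant under renaming the learners, so $M_{j+k}\le M_jM_k$. Every autocorrelation $R$ in $\mathcal V$ satisfies
$$\|(\mathbf T^2\mathbf B)^{j-1}\mathbf T^2R\|_\infty\le M_jR(0).$$
These autocorrelations include the nonconstant cosines, which span $\mathcal V$. Hence $\Lambda^j\le C_{L,r}M_j$, with a constant independent of $j$. It follows that $\Lambda^{jk}\le C_{L,r}M_k^j$. Letting $j\to\infty$ gives $\Lambda^k\le M_k$.

**Proof of (b).** For a unit vector $f\in\mathcal V$, write $e_1=\langle f,(\mathbf I-\mathbf T^2)f\rangle$ and $e_2=\nu\langle f,\mathbf Gf\rangle$. Let $\gamma=\min_f(e_1+e_2)$. Then
$$\Lambda=\max_f\frac{\langle f,\mathbf T^2f\rangle}{\langle f,\mathbf B^{-1}f\rangle}\le\max_f\frac{1-e_1}{1+e_2}\le\frac1{1+\gamma}.\tag{11}$$
It suffices to show $\gamma\ge c/\ell^2$. Take $D=\lceil\ell\rceil$. If $L<12D$, the spectral gap of the ring gives $e_1\ge c/L^2$, which is enough.

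Otherwise $pD\ge D^{-2}$, and (10) gives $\sum_{|s|\ge D}f(s)^2\le D^2e_2+\frac16$. Comparing $f(s)$ with $f(s+2D)$ gives
$$\sum_{|s|<D}f(s)^2\le2\sum_{|s|\ge D}f(s)^2+8D^2\mathcal E(f).$$
By (7), $1\le3D^2e_2+\frac12+36D^2e_1$. So $\gamma\ge1/(72D^2)$.

**Proof of (c).** Here $p=\ell^{-3}$, $\ell\to\infty$ and $L/\ell\to\infty$. The function
$$\psi(u)=\operatorname{Ai}\big((3/2)^{1/3}|u|+a_1'\big)$$
is positive, even and $C^2$. It decays faster than exponentially and solves $-\frac23\psi''+|u|\psi=\kappa\psi$.

Let $\chi$ be a smooth, even, nonnegative cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\psi_A(u)=\chi(u/A)\psi(u)$. As $A\to\infty$, the residual $-\frac23\psi_A''+(|u|-\kappa)\psi_A$ tends to zero uniformly and in $L^2$. In the estimates below $A$ is fixed while $\ell\to\infty$.

To bound $\Lambda$ from below, let $f$ be the function $\psi_A(|s|/\ell)$ minus its mean. Subtracting the mean changes its squared norm by a factor $1-O(\ell/L)$. Both $\mathbf I-\mathbf T^2$ and $\mathbf G$ annihilate constants. Using $\mathbf B\succeq\mathbf I-\nu\mathbf G$, (7), (9) and Riemann sums,
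$$1-\Lambda\le\frac{\langle f,(\mathbf I-\mathbf T^2)f\rangle+\nu\langle\mathbf Tf,\mathbf G\mathbf Tf\rangle}{\|f\|^2}\le\frac{1+o(1)}{\ell^2}\cdot\frac{\int\big(\frac23\psi_A'^2+|u|\psi_A^2\big)}{\int\psi_A^2}.$$
The last quotient tends to $\kappa$ as $A\to\infty$. So $\limsup\ell^2(1-\Lambda)\le\kappa$.

For the other direction, fix $0<\delta<\kappa$. Choose $\eta>0$ with $\delta\psi\ge2\eta$ on $[-2,2]$. Then choose $A\ge4$ so that the residual is at most $\eta/2$ in absolute value. Put $D=\lceil A\ell\rceil$ and
$$\mathbf H=\mathbf I-\mathbf T^2+\operatorname{diag}\big(p\min(|s|,D)\big),\qquad\varphi(s)=\psi_A(|s|/\ell)+\eta .$$
Write $u=|s|/\ell$. Taylor expansion gives, uniformly in $s$,
$$\ell^2(\mathbf H\varphi)(s)\ge\kappa\psi_A(u)-\frac\eta2+\eta\min(u,2)-o(1).$$
For large $\ell$ the right side is at least $(\kappa-\delta)\varphi(s)$. For $u\le2$ this follows from $\delta\psi\ge2\eta$ and $\kappa<1$. For $u>2$ it follows from $\kappa<1$ alone.

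The matrix $\mathbf H$ is symmetric with nonpositive off-diagonal entries, so it has a nonnegative eigenvector for its least eigenvalue. Pairing that eigenvector with $\varphi>0$ shows that $\mathbf H\succeq(\kappa-\delta)\ell^{-2}\mathbf I$.

Since $pD^2/L=o(\ell^{-2})$, inequality (10) gives $\gamma\ge(\kappa-\delta-o(1))\ell^{-2}$. Apply (11) and let $\delta\to0$. ∎

## Appendix D. The Convergence Rate of SGD

Theorem 3(a) with $j=\lfloor i/2\rfloor$, together with Theorem 3(b), gives $V_i\le CL(i+1)^{-1/2}e^{-ci/\ell^2}$. Also $M_i\le\min\{1,V_i\}$. Therefore
$$\sum_{i\ge0}V_i\le CL\ell,\qquad\sum_{i\ge0}M_i^{1/2}\le C\ell^2\log\frac{2L}\ell\le CL\ell.\tag{12}$$

Let $\mathbf E_k=\mathbf W_k(\mathbf I-\mathbf J)$ and $\epsilon_k=(\mathbb E\|\mathbf E_k\|_F^2)^{1/2}$. Write $g(\mathbf W_j,\boldsymbol\xi_j)=\nabla F(\mathbf W_j)+\boldsymbol\Xi_j$, with the gradient taken column by column. Unrolling the update gives
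$$\mathbf E_k=-\alpha\sum_{j<k}\big(\nabla F(\mathbf W_j)+\boldsymbol\Xi_j\big)\big(\mathbf T_{j+2}\cdots\mathbf T_k-\mathbf J\big),$$
where an empty product is $\mathbf I$.

Given the schedule, the columns of the noise matrices $\boldsymbol\Xi_j$ are uncorrelated across learners and across iterations. By (12), the noise part has mean square at most $C\alpha^2\sigma^2L\ell$.

In the gradient part we may subtract $\nabla F(\bar w_j)\mathbf1^{\mathsf T}$ from $\nabla F(\mathbf W_j)$, because the right factor annihilates it. What remains has Frobenius norm at most $\mu\|\mathbf E_j\|_F$. By invariance under renaming, the operator norm of the right factor is independent of $\mathbf W_j$ and has mean square $M_{k-1-j}$. Minkowski's inequality and (12) give
$$\epsilon_k\le C\alpha\sigma\sqrt{L\ell}+C\alpha\mu L\ell\max_{j<k}\epsilon_j .$$
If $\alpha\le c/(\mu L\ell)$ with $c$ small, induction gives $\epsilon_k^2\le C\alpha^2\sigma^2L\ell$.

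The average model takes a step whose conditional mean is $-\alpha$ times the average local gradient and whose variance is at most $\alpha^2\sigma^2/L$. The average local gradient is within $\mu\|\mathbf E_k\|_F/\sqrt L$ of $\nabla F(\bar w_k)$. For $\alpha\le1/\mu$, smoothness therefore gives
$$\mathbb EF(\bar w_{k+1})\le\mathbb EF(\bar w_k)-\frac\alpha2\mathbb E\|\nabla F(\bar w_k)\|^2+\frac{\alpha\mu^2\epsilon_k^2}{2L}+\frac{\mu\alpha^2\sigma^2}{2L}.$$
Summing over $k<K$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar w_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac{\mu\alpha\sigma^2}L+C\mu^2\alpha^2\sigma^2\ell .$$
For $c$ small enough, the last term is at most the one before it. This proves Theorem 4. ∎
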